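# Betting on Predictions without Shift Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The imputed e-statistic of Tenzer, Tolochinsky and Romano (2026) tests the mean of a label by betting on a model's predictions for unlabeled data. It accepts any learning algorithm, but it needs label shift and samples from the null. We ask which algorithms need neither. For binary labels and arbitrary covariates, the answer is a conservation law: the sum of the leave-one-out predictions must not depend on the covariates.

We then study the cost of imposing this law on an arbitrary learner trained on $m$ points. With no additional training point, all of its accuracy can be lost. With one additional point and real-valued predictions, its squared-error risk grows by a factor of at most $1+1/(m+1)$. This factor is sharp and requires no stability. If predictions must be probabilities and the rarer label has a fixed frequency $\vartheta$, then $O(\vartheta^{-1}\log m)$ additional points keep the added risk at $O(\log m/m)$, and $\Omega(\vartheta^{-1})$ are necessary. The resulting test is anytime valid under every null distribution and has power one against every alternative.

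## 1 Introduction

Many testing problems concern a label that is expensive to observe. For example, $Y\in\{0,1\}$ may record whether a language model answered correctly, while a cheap covariate $X$ holds the question and the verdict of an automatic judge. Let $P$ be the law of $(X,Y)$ and let $\theta=\theta(P)=P(Y=1)$. We wish to test

$$
H_0:\ \theta=\theta_0\quad\text{versus}\quad H_1:\ \theta>\theta_0 .
$$

Each step supplies a fresh i.i.d. batch $D_t$ of $n$ labeled points, together with $N$ unlabeled covariates.

Tenzer et al. (2026) fit a model on $D_t$, let it label the covariates, and bet that it returns more positives than it would under the null. The value $\theta_0$ alone does not say how many positives to expect. They therefore assume label shift, meaning that $P_{X\mid Y}$ is fixed, and they refit the model on simulated null data. Label shift can fail, for instance when the judge makes different mistakes on the outputs of a new language model.

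Their guarantee restricts the distribution and leaves the learner free. We reverse these roles: *which learners keep the test valid and powerful for every distribution, and how much accuracy must they give up?*

### Preview of the Method and Main Contributions

Our first contribution, in Section 3.1, is an exact characterization of these learners. The basic examples are *balanced* learners, whose leave-one-out predictions add up to the number of positive labels on every dataset.

Our second contribution, in Section 3.2, is a way to balance any learner at almost no cost. Holding out $k$ points for recalibration adds order $1/k$ to the risk. We instead obtain order $1/m$ with a single extra point. We obtain order $\log m/m$ with logarithmically many extra points when predictions must lie in $[0,1]$. Section 4 turns these risk bounds into growth rates.

Our third contribution, in Section 5, is a pair of lower bounds. The single extra point cannot be dispensed with, and probabilities are strictly harder to balance than real-valued predictions.

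## 2 Background and related work

### 2.1 Testing by betting on predictions

An e-statistic is a nonnegative statistic whose mean is at most one under the null. It has non-trivial power against $P$ if its mean under $P$ exceeds one.

A *learner of order $m\ge1$* is a bounded measurable function $\mathcal A[D,x]$ of a dataset $D$ of $m$ labeled points and a covariate $x$. It is *probabilistic* if its values lie in $[0,1]$. In that case it labels $x$ by a $\mathrm{Ber}(\mathcal A[D,x])$ draw. For $D\sim P^m$ and an independent $(X,Y)\sim P$, define

$$
\mu_{\mathcal A}(P)=\mathbb E\,\mathcal A[D,X],\qquad R_P(\mathcal A)=\mathbb E\,(Y-\mathcal A[D,X])^2 .
$$

Averaging over internal randomness and over orderings of $D$ preserves $\mu_{\mathcal A}$ and cannot increase the risk $R_P$. We therefore take learners to be deterministic and symmetric in $D$.

Let $F$ be the fraction of positive labels among the $N$ predictions. With the score $\sum_j\exp(\gamma\tilde y_j)$ of Tenzer et al., the imputed e-statistic equals

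$$
e=\frac{1+\lambda F}{1+\lambda c},\qquad \lambda=\exp(\gamma)-1>0, \tag{1}
$$

where $c=\mu_{\mathcal A}(P^{\mathrm{null}})$ for the assumed joint null law. Every positive, strictly increasing additive score gives this form.

### 2.2 Related work

Prediction-powered inference corrects the average prediction by the average residual (Angelopoulos et al., 2023). It has been combined with betting by Einbinder et al. (2025) and Csillag et al. (2025). Correcting by out-of-sample residuals is a classical route to exact unbiasedness (Mickey, 1959; Wu and Gagnon-Bartsch, 2018), and Zrnic and Candès (2024) analyze the cross-fitted estimator asymptotically under a stability condition. Our operator (3) is the leave-one-out form of that correction, read as a predictor. The operator and its unbiasedness are thus known. To our knowledge, its risk inequality is new.

Residual corrections can leave $[0,1]$, and unbiasedness can conflict with range constraints in general (Hoeffding, 1984). Van der Laan and van der Laan (2026) calibrate the predictions on the labeled sample, with efficiency as the goal. Venn–Abers predictors are exactly calibrated, but they return two probabilities, and the unknown label selects the calibrated one (Vovk and Petej, 2014). We need a single probability with no bias, because a sequential test eventually reacts to any persistent bias.

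Guarantees for arbitrary learners are known for jackknife+ intervals (Barber et al., 2021) and for the stability of bagging (Soloff et al., 2024). Our proofs use Halmos's (1946) completeness argument and the Hoeffding decomposition (Efron and Stein, 1981). Buja and Stuetzle (2006) study bagging through U-statistics. Our lower bounds borrow the idea of secret sharing (Shamir, 1979).

## 3 The Method: Betting on Balanced Predictions

### 3.1 Batch Mode: Which Learners Need No Assumption

Call a probabilistic learner *shift-free* if, for every $\theta_0\in(0,1)$, some $c\ge0$ gives (1) both of the following properties:

- $\mathbb E_P[e]\le1$ for every $P$ with $\theta(P)=\theta_0$;
- $\mathbb E_P[e]>1$ for every $P$ with $\theta(P)>\theta_0$.

For a dataset $S=((x_i,y_i))_{i=1}^{m+1}$, let $S_{-i}$ omit the $i$th point. The *leave-one-out total* is

$$
L_{\mathcal A}(S)=\sum_{i=1}^{m+1}\mathcal A[S_{-i},x_i].
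$$

**Theorem 3.1.** *A probabilistic learner is shift-free if and only if:*

*(a) $L_{\mathcal A}(S)$ depends only on the labels of $S$, so that $\mu_{\mathcal A}(P)=\varphi(\theta(P))$ for a polynomial $\varphi$; and*

*(b) $\varphi$ is strictly increasing on $[0,1]$.*

*Moreover, a learner satisfies $\mu_{\mathcal A}(P)=\theta(P)$ for all $P$ if and only if*

$$
L_{\mathcal A}(S)=\sum_i y_i\quad\text{for every }S. \tag{2}
$$

The proof is in Appendix B.1. We call a learner satisfying (2) *balanced*. For such a learner we can take $c=\theta_0$, so no null data are needed.

Consider binary $X$ and $m\ge2$. The Bayes classifier of Tenzer et al. predicts the mean label in the cell of $x$. Whatever constant it returns on an empty cell, it violates (a) on a dataset with a singleton cell. To repair it, predict the overall training mean whenever the cell of $x$ is empty or the other cell holds exactly one training point. If $S$ has a singleton cell, every leave-one-out prediction is now an overall mean. Otherwise every one is a cell mean. In both cases (2) holds.

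This repair is specific to contingency tables. We next treat arbitrary learners.

### 3.2 Balancing an Arbitrary Learner

Given $\mathcal A$ of order $m$, define a learner of order $m+1$ by

$$
J\mathcal A[D,x]=\frac1{m+1}\sum_{i=1}^{m+1}\Big(\mathcal A[D_{-i},x]+y_i-\mathcal A[D_{-i},x_i]\Big). \tag{3}
$$

When $\mathcal A$ is unstable, its leave-one-out residuals can be strongly correlated, so the correction in (3) need not be small. However, averaging the $m+1$ fits removes almost exactly as much variance as the correction can add.

**Theorem 3.2 (One extra point).** *For every learner $\mathcal A$ of order $m$, the learner $J\mathcal A$ is balanced, and for every $P$,*

$$
R_P(J\mathcal A)\le\Big(1+\frac1{m+1}\Big)R_P(\mathcal A).
$$

*No conversion to balanced learners of order $m+1$ achieves a smaller factor.*

The values of $J\mathcal A$ can fall outside $[0,1]$, in which case they cannot be used to draw labels. Clipping restores the range but destroys the balance. We therefore alternate the two operations, spending one extra point per round. The imbalance contracts on every dataset containing both labels, and a final shrinkage step removes it exactly.

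Write $\vartheta=\min\{\theta(P),1-\theta(P)\}$.

**Theorem 3.3 (Probabilistic predictions).**

*(i) For every probabilistic $\mathcal A$ of order $m$ and every $k\ge1$, there is an explicit balanced probabilistic learner $\mathcal B$ of order $m+k$ such that, for every $P$,*

$$
R_P(\mathcal B)\le\Big(1+\frac k{m+1}\Big)R_P(\mathcal A)+6\exp\Big(-\frac{(k-1)\vartheta}{2}\Big).
$$

*(ii) For every pretrained predictor $f$ with values in $[0,1]$ and every $k\ge2$, there is an explicit balanced probabilistic learner $\mathcal B$ of order $k$ such that, for every $P$,*

$$
R_P(\mathcal B)\le\Big(1+\frac1k\Big)\Big(R_P(f)+\frac6k\Big).
$$

Both theorems are proved in Appendix B.2. In (i), taking $k=1+\lceil2\vartheta^{-1}\log m\rceil$ makes the last term at most $6/m$. Balance holds for every $k$, so a wrong guess of $\vartheta$ affects only accuracy.

The additive order $1/k$ in (ii) is unavoidable. By (2), a balanced probabilistic learner must predict zero after seeing only negative labels. Its risk is therefore at least $\theta(1-\theta)^k$, even when $f$ is perfect. At $\theta=1/(k+1)$ this exceeds $1/(3(k+1))$.

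### 3.3 Sequential E-process

Let $\mathcal B$ be balanced and probabilistic, of order $m\le n$. Let $\bar{\mathcal B}[D_t,x]$ be the average of $\mathcal B[D',x]$ over the $m$-point subsets $D'$ of $D_t$. Label each unlabeled covariate by an independent draw from $\bar{\mathcal B}$. This can be done by choosing a fresh random subset for each covariate. Let $F_t$ be the resulting fraction of positives, and set

$$
W_t=\prod_{i=1}^t\frac{1+\lambda_iF_i}{1+\lambda_i\theta_0}.
$$

Both $\lambda_t>0$ and $\mathcal B$ may be chosen from earlier batches. The conditional mean of $F_t$ is exactly $\theta$. Thus $W_t$ is a nonnegative supermartingale when $\theta\le\theta_0$, and Ville's inequality (Ville, 1939) gives the following.

**Corollary 3.4.** *For every $P$ with $\theta(P)\le\theta_0$, we have $\mathbb P(\exists t:W_t\ge1/\alpha)\le\alpha$. For every $P$ with $\theta(P)>\theta_0$, each factor of $W_t$ has conditional mean greater than one.*

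The same conclusion holds if $F_t$ averages the real-valued predictions of $J\mathcal A$, provided that $\mathcal A$ is probabilistic and $\lambda_t<1$. Indeed, those predictions are at least $-1$.

## 4 Power Analysis

We now show that the risk controlled above determines how fast evidence accumulates. Fix $\mathcal B$ as in Section 3.3.

**Theorem 4.1.** *If $n\ge2m+1$, then for every $P$,*

$$
\operatorname{Var}(F_t)\le v:=\frac{R_P(\mathcal B)}n+\frac{\theta(1-\theta)}N .
$$

The risk is divided by the full batch size, although the learner is trained on that batch and may be arbitrarily unstable. The usual argument for betting on a bounded mean (Waudby-Smith and Ramdas, 2024) converts this into a growth rate. Let $\eta(x)=P(Y=1\mid X=x)$, and let $R^*=\mathbb E[\eta(X)(1-\eta(X))]$ be the Bayes risk.

**Corollary 4.2.** *Let $n\ge2m+1$ and $\Delta=\theta-\theta_0>0$. Let $\bar W_t$ be a mixture, with positive weights, of the processes $W_t$ with constant positive rational $\lambda$. Then almost surely*

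$$
\liminf_{t\to\infty}\frac{\log\bar W_t}{t}\ge\frac{\Delta^2}{2(v+\theta\Delta)} .
$$

*Conversely, if $\Delta<R^*$, every e-statistic $W$ based on $t$ batches and valid for all distributions with mean $\theta_0$ satisfies*

$$
\frac{\mathbb E_P\log W}{t}\le\frac{n\Delta^2}{2(R^*-\Delta)} .
$$

The proofs are in Appendix B.3. The mixture is anytime valid and has power one. If $R^*>0$, then as $\theta_0\uparrow\theta$ the ratio of the two bounds tends to

$$
\frac{R^*}{R_P(\mathcal B)+\theta(1-\theta)\,n/N}.
$$

Hence, with an accurate learner and abundant unlabeled data, counting its positive predictions is nearly optimal for small effects among all assumption-free e-statistics.

## 5 Lower Bounds

Theorem 3.2 might suggest that its extra point is an artifact of the proof. Without that point, a nearly perfect learner may have no shift-free counterpart that improves appreciably on the constant prediction $1/2$.

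**Theorem 5.1.** *For every $m$ and $\varepsilon>0$, there are a finite covariate space and a probabilistic learner $\mathcal A$ of order $m$ with the following property. For every learner $\mathcal B$ of order $m$ that satisfies Theorem 3.1(a), even a real-valued one, some $P$ has*

$$
R_P(\mathcal A)\le\varepsilon\qquad\text{and}\qquad R_P(\mathcal B)\ge\tfrac14-\varepsilon .
$$

Next, we show that the dependence on $\vartheta$ in Theorem 3.3(i) is necessary.

**Theorem 5.2.** *Fix $\theta\in(0,1/4)$, an integer $0\le k\le1/(12\theta)$, and $\varepsilon>0$. For all large $m$, there are a finite covariate space and a probabilistic learner $\mathcal A$ of order $m$ with the following property. For every balanced probabilistic $\mathcal B$ of order $m+k$, some $P$ with $|\theta(P)-\theta|<\varepsilon$ has*

$$
R_P(\mathcal B)\ge R_P(\mathcal A)+\frac1{30}\sqrt{\frac\theta m}.
$$

Both proofs are in Appendix B.4. By Theorem 3.2, real-valued predictions lose only $O(1/m)$ with one extra point. The larger loss here is therefore caused by the range constraint.

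## 6 Conclusions and Future Work

We characterized the learners for which betting on predictions needs neither label shift nor null samples. We also showed that every learner is close in risk to such a learner, given a few more training points.

One limitation is computation: $J\mathcal A$ uses $m+1$ fits, but Theorem 3.3(i) uses $\binom{m+k}{k}$. Another is scope. We treat additive scores and the marginal hypothesis, and our lower bounds concern learners trained only on labeled data. When label shift is known to hold, a test that exploits it can be faster than ours.

Theorems 3.3(i) and 5.2 leave a factor of $\log m$ in the number of extra points. We do not know whether it can be removed.

## A Background

### A.1 Completeness

**Lemma A.1** (Halmos, 1946). *Let $H$ be a symmetric function of $\ell$ labeled points. If $\mathbb E_{P^\ell}H=0$ for every finitely supported $P$ with $0<\theta(P)<1$, then $H\equiv0$.*

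*Proof.* Fix $S$ and a finite set of points that contains $S$ and both labels. For $P$ supported on this set, $\mathbb EH$ is a homogeneous polynomial in the point probabilities. It vanishes on the open simplex, and hence identically. The coefficient of the monomial corresponding to $S$ is a positive multiple of $H(S)$. ∎

### A.2 The Hoeffding decomposition

A square-integrable function of independent variables $Z_i$ is uniquely a sum of terms indexed by subsets $A$, where the term for $A$ depends only on $Z_A$ and has mean zero in each of its arguments. Terms for different subsets are orthogonal (Efron and Stein, 1981).

For a learner $\mathcal A$ of order $m$, let $Z_0=(X_0,Y_0)$ be the test point and $D=(Z_1,\dots,Z_m)$. By symmetry, the residual decomposes as

$$
r(Z_0;D):=Y_0-\mathcal A[D,X_0]=\sum_{d=0}^m\ \sum_{A\subseteq[m],\,|A|=d}\big(a_d(Z_0;Z_A)+b_d(Z_A)\big), \tag{4}
$$

with kernels symmetric in $Z_A$. With $\|\cdot\|$ denoting the $L^2$ norm,

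$$
R_P(\mathcal A)=\sum_{d=0}^m\binom md\big(\|a_d\|^2+\|b_d\|^2\big). \tag{5}
$$

## B Proofs

### B.1 Proofs for Subsection 3.1

**Proof of Theorem 3.1.** For $S\sim P^{m+1}$ we have $\mathbb EL_{\mathcal A}(S)=(m+1)\mu_{\mathcal A}(P)$. Under (a), this is a polynomial in $\theta(P)$. Also, $\mathbb E_P[e]-1$ has the sign of $\mu_{\mathcal A}(P)-c$. Hence (a) and (b) make the learner shift-free, with $c=\varphi(\theta_0)$.

Conversely, suppose $\mathcal A$ is shift-free with constants $c(\theta_0)$. Fix a covariate $x_0$, and let $\theta(P)=\theta_0\in(0,1)$. Validity gives $\mu_{\mathcal A}(P)\le c(\theta_0)$. For $0<t\le1$, the mixture $P_t=(1-t)P+t\delta_{(x_0,1)}$ is an alternative, so $\mu_{\mathcal A}(P_t)>c(\theta_0)$. The left side is a polynomial in $t$. Letting $t\downarrow0$ gives

$$
\mu_{\mathcal A}(P)=c(\theta(P)).
$$

Let $S^0$ be $S$ with every covariate replaced by $x_0$. Then $L_{\mathcal A}(S)-L_{\mathcal A}(S^0)$ has mean zero whenever $0<\theta(P)<1$, and Lemma A.1 gives (a). The power requirement makes $\varphi=c$ strictly increasing on $(0,1)$, which gives (b).

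The last assertion follows from the first identity of the proof and Lemma A.1, applied to $L_{\mathcal A}(S)-\sum_iy_i$. ∎

### B.2 Proofs for Subsection 3.2

**Proof of Theorem 3.2.** For $S$ of size $m+2$,

$$
L_{J\mathcal A}(S)=\frac1{m+1}\sum_{i\ne j}\big(\mathcal A[S_{-ij},x_j]-\mathcal A[S_{-ij},x_i]+y_i\big)=\sum_iy_i ,
$$

because the prediction terms for $(i,j)$ and $(j,i)$ cancel. Thus $J\mathcal A$ is balanced.

The residual of $J\mathcal A$ is

$$
\frac1{m+1}\sum_{i=1}^{m+1}\big(r(Z_0;D_{-i})-r(Z_i;D_{-i})\big).
$$

Substitute (4). The $b_d$ terms cancel, and each set of size $d$ avoids $m+1-d$ indices. The residual therefore equals

$$
\frac1{m+1}\sum_{d=0}^m\Big[(m+1-d)\sum_{|A|=d}a_d(Z_0;Z_A)-\sum_{|B|=d+1}\ \sum_{i\in B}a_d(Z_i;Z_{B\setminus i})\Big],
$$

where $A,B\subseteq[m+1]$. The terms indexed by the sets $\{0\}\cup A$ and $B$ are mutually orthogonal. The inner sum for $B$ has norm at most $(d+1)\|a_d\|$. Using

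$$
(m+1-d)\binom{m+1}d=(d+1)\binom{m+1}{d+1}=(m+1)\binom md
$$

and (5), we obtain

$$
R_P(J\mathcal A)\le\sum_{d=0}^m\frac{(m+1-d)+(d+1)}{m+1}\binom md\|a_d\|^2\le\frac{m+2}{m+1}R_P(\mathcal A).
$$

For sharpness, let $X$ be constant, $\theta=1/2$ and $\mathcal A\equiv1/2$. At a constant covariate, a balanced learner of order $m+1$ is a symmetric unbiased estimator of a Bernoulli mean. By Lemma A.1 it is the sample mean, whose risk is $\frac14\big(1+\frac1{m+1}\big)$. ∎

Both parts of Theorem 3.3 use the next lemma, which turns approximate balance into exact balance.

**Lemma B.1.** *Let $\mathcal G$ be probabilistic of order $\ell-1\ge1$. Let $C\ge1$ and $\beta\in[1/2,1]$. Suppose that every $S$ of size $\ell$ with $s$ positive labels satisfies*

$$
-C\beta^{\ell-s}\le L_{\mathcal G}(S)-s\le C\beta^s .
$$

*Then there is a balanced probabilistic $\mathcal B$ of order $\ell$ such that, for every $P$,*

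$$
R_P(\mathcal B)\le\Big(1+\frac1\ell\Big)\Big(R_P(\mathcal G)+\frac{2C}{\ell\beta}\exp\big(-\ell(1-\beta)\vartheta\big)\Big).
$$

*Proof.* For a training set of size $\ell-1$ with $p$ positive and $q$ negative labels, define

$$
w=\Big(1-\frac{C\beta^p}p-\frac{C\beta^q}q\Big)_+ ,
$$

with $w=0$ if $pq=0$. Set $\mathcal B=J(w\mathcal G)$. It is balanced by Theorem 3.2.

*Step 1: Range.* Let $S$ have size $\ell$ and $s$ positive labels, and let $w_i$ be the weight of $S_{-i}$. Then

$$
\ell\,\mathcal B[S,x]=s+\sum_iw_i\big(\mathcal G[S_{-i},x]-\mathcal G[S_{-i},x_i]\big)\ge s-(s+C\beta^s)\max_iw_i .
$$

If $s=0$, all the weights vanish. If $s\ge1$, each $S_{-i}$ has at most $s$ positive labels. Since $\beta^p/p$ decreases in $p$,

$$
w_i\le\Big(1-\frac{C\beta^s}s\Big)_+\le\frac s{s+C\beta^s}.
$$

Thus $\mathcal B\ge0$. Exchanging the two labels and replacing $\mathcal G$ by $1-\mathcal G$ gives $\mathcal B\le1$.

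*Step 2: Risk.* Adding a function of the training set alone to a learner does not change (3). Hence $\mathcal B=J\big(w\mathcal G+(1-w)\theta\big)$. Theorem 3.2, convexity of the loss, and independence of $w$ from the test point give

$$
R_P(\mathcal B)\le\Big(1+\frac1\ell\Big)\Big(R_P(\mathcal G)+\theta(1-\theta)\,\mathbb E[1-w]\Big).
$$

We may assume $0<\theta<1$. In all cases, including $pq=0$,

$$
1-w\le\frac{2C\beta^p}{p+1}+\frac{2C\beta^q}{q+1}.
$$

Here $p\sim\mathrm{Bin}(\ell-1,\theta)$. The identity $\frac1{p+1}\binom{\ell-1}p=\frac1\ell\binom\ell{p+1}$ gives

$$
\mathbb E\frac{\beta^p}{p+1}\le\frac{(1-\theta+\theta\beta)^\ell}{\ell\theta\beta}\le\frac{\exp(-\ell(1-\beta)\vartheta)}{\ell\theta\beta}.
$$

The same bound holds for $q$, with $1-\theta$ in place of $\theta$. Adding the two and multiplying by $2C\theta(1-\theta)$ completes the proof. ∎

**Proof of Theorem 3.3(i).** Let $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$, and define

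$$
\mathcal G_0=\mathcal A,\qquad\mathcal G_j=\operatorname{clip}(J\mathcal G_{j-1}).
$$

The learner $\mathcal G_j$ has order $m+j$. Clipping cannot increase the loss, so the factors of Theorem 3.2 telescope:

$$
R_P(\mathcal G_j)\le\frac{m+j+1}{m+1}R_P(\mathcal A). \tag{6}
$$

For $S$ of size $\ell=m+j+1$ with $s$ positive labels, let $\Gamma_j(S)=(L_{\mathcal G_j}(S)-s)/\ell$. We claim that

$$
-\beta_j^{\,\ell-s}\le\Gamma_j(S)\le\beta_j^{\,s},\qquad\beta_j=\frac12\Big(1+\frac{m(m+1)}{(m+j)(m+j+1)}\Big). \tag{7}
$$

Exchanging the labels and replacing each prediction $u$ by $1-u$ commutes with $J$ and with clipping. It therefore suffices to prove the upper bound. It holds for $j=0$, since $\beta_0=1$.

For $j\ge1$, write $\beta=\beta_{j-1}$ and $u_i=J\mathcal G_{j-1}[S_{-i},x_i]$. Balance gives $\sum_iu_i=s$. Since $\mathcal G_{j-1}\ge0$, definition (3) and the induction hypothesis give

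$$
u_i\ge-\Gamma_{j-1}(S_{-i})\ge-\beta^{s-y_i}.
$$

Whenever $u\ge-\epsilon$ and $0\le c\le\min\{\epsilon,1\}$,

$$
\operatorname{clip}(u)-u\le\epsilon-cu .
$$

For $u\le0$ this follows from $-u\le\epsilon$. For $0\le u\le1$ it follows from $cu\le\epsilon$. For $u\ge1$ it follows from $1-\epsilon\le(1-c)u$.

Apply this inequality with $\epsilon=\beta^{s-y_i}$ and $c=\beta^s$, and average over $i$:

$$
\begin{aligned}
\Gamma_j(S)&=\frac1\ell\sum_i\big(\operatorname{clip}(u_i)-u_i\big)
\le\frac s\ell\beta^{s-1}+\Big(1-\frac{2s}\ell\Big)\beta^s\\
&=\beta^s\Big(1-s\,\frac{2-1/\beta}{\ell}\Big)
\le\Big(\beta-\frac{2\beta-1}\ell\Big)^s=\beta_j^{\,s}.
\end{aligned}
$$

The second inequality is Bernoulli's. The last equality holds because $2\beta_j-1=(2\beta-1)(1-2/\ell)$. This proves (7).

Finally, apply Lemma B.1 to $\mathcal G_{k-1}$, with $\ell=C=m+k$ and $\beta=\beta_{k-1}$. We have

$$
\ell(1-\beta)=\frac12\Big(m+k-\frac{m(m+1)}{m+k-1}\Big)\ge\frac{k-1}2,
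$$

and $(1+1/\ell)\cdot2/\beta\le6$. Together with (6), this gives the result. ∎

**Proof of Theorem 3.3(ii).** For a dataset $D$, let $c_D$ be the smallest $c\in[-1,1]$ satisfying

$$
\sum_{i\in D}\operatorname{clip}(f(x_i)+c)=\sum_{i\in D}y_i .
$$

It exists by continuity. Define $\mathcal G[D,x]=\operatorname{clip}(f(x)+c_D)$, a learner of order $k-1$.

Fix $S$ of size $k$ with $s$ positive labels. Write $f$ and $y$ for the vectors of predictions and labels on $S$, and let $h(c)=\operatorname{clip}(f+c)$ coordinatewise. The coordinates of $h(c_S)$ sum to $s$. Those of $h(c_{S_{-i}})$ sum to

$$
s-y_i+\mathcal G[S_{-i},x_i]\in[s-1,s+1].
$$

Let $c^-$ and $c^+$ be the least and greatest of these $k+1$ shifts. Both $h(c_S)$ and the leave-one-out vector $g=(\mathcal G[S_{-i},x_i])_i$ lie coordinatewise between $h(c^-)$ and $h(c^+)$. Hence

$$
|L_{\mathcal G}(S)-s|\le1,\qquad\|g-h(c_S)\|_1\le2 .
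$$

The vector $h(c_S)$ minimizes $\|h-f\|_2^2-2c_S\sum_ih_i$ over $[0,1]^k$. It is therefore the Euclidean projection of $f$ onto the convex set $\{h\in[0,1]^k:\sum_ih_i=s\}$. This set contains $y$, so $\|h(c_S)-y\|_2\le\|f-y\|_2$. The squared loss is 2-Lipschitz on $[0,1]$, which gives

$$
\|g-y\|_2^2\le\|f-y\|_2^2+4 .
$$

Taking expectations yields $R_P(\mathcal G)\le R_P(f)+4/k$. Now apply Lemma B.1 with $\ell=k$ and $C=\beta=1$. ∎

### B.3 Proofs for Section 4

**Proof of Theorem 4.1.** Let $p_D=\mathbb E\big[\bar{\mathcal B}[D,X]\mid D\big]$, which has mean $\theta$. Given $D$, the predicted labels are i.i.d. $\mathrm{Ber}(p_D)$. By Jensen's inequality,

$$
\operatorname{Var}(F_t)=\operatorname{Var}(p_D)+\frac{\mathbb E[p_D(1-p_D)]}N\le\operatorname{Var}(p_D)+\frac{\theta(1-\theta)}N .
$$

Decompose the residual of $\mathcal B$ as in (4). By balance, $b_0=0$, and the $m+1$ leave-one-out residuals sum to zero. The component of that sum on a set $A$ of size $1\le d\le m$ must vanish:

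$$
\sum_{i\in A}a_{d-1}(Z_i;Z_{A\setminus i})+(m+1-d)\,b_d(Z_A)=0 .
$$

Hence $(m+1-d)\|b_d\|\le d\|a_{d-1}\|$, or equivalently

$$
\binom md\|b_d\|\le\binom m{d-1}\|a_{d-1}\| .
$$

A given set of $d$ indices lies in a fraction $\binom md/\binom nd$ of the $m$-point subsets of $[n]$. Therefore

$$
\theta-p_D=\sum_{d=1}^m\frac{\binom md}{\binom nd}\sum_{A\subseteq[n],\,|A|=d}b_d(Z_A),
$$

and orthogonality gives

$$
\operatorname{Var}(p_D)\le\sum_{d=1}^m\frac{\binom m{d-1}}{\binom nd}\cdot\binom m{d-1}\|a_{d-1}\|^2 .
$$

Since $m\le(n-1)/2$,

$$
\frac{\binom m{d-1}}{\binom nd}=\frac dn\cdot\frac{\binom m{d-1}}{\binom{n-1}{d-1}}\le\frac{d\,2^{1-d}}n\le\frac1n .
$$

By (5), $\operatorname{Var}(p_D)\le R_P(\mathcal B)/n$. ∎

**Proof of Corollary 4.2.** For $0\le b<1$ and $x\ge-b$,

$$
x-\log(1+x)=\int_0^x\frac u{1+u}\,du\le\frac{x^2}{2(1-b)}. \tag{8}
$$

Take $\lambda=\Delta/(v+\Delta^2)$. Then $e=1+\kappa(F-\theta_0)$, where

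$$
\kappa=\frac{\Delta}{v+\theta\Delta},\qquad1-\kappa\theta_0=\frac{v+\Delta^2}{v+\theta\Delta}.
$$

By Theorem 4.1, $\mathbb E(F-\theta_0)^2\le v+\Delta^2$. Applying (8) with $b=\kappa\theta_0$ gives

$$
\mathbb E\log e\ge\kappa\Delta-\frac{\kappa^2(v+\theta\Delta)}2=\frac{\Delta^2}{2(v+\theta\Delta)} .
$$

The map $\lambda\mapsto\mathbb E\log e$ is continuous, and $\bar W_t$ is at least a positive constant times each of its components. The strong law of large numbers proves the first claim.

For the second claim, let $b=\Delta/R^*$ and define $P'$ by $dP'/dP=1-b(Y-\eta(X))$. Then $P'_X=P_X$ and $\theta(P')=\theta_0$. By (8),

$$
\mathrm{KL}(P\|P')\le\frac{b^2R^*}{2(1-b)}=\frac{\Delta^2}{2(R^*-\Delta)} .
$$

Let $\Lambda$ be the product of $dP'/dP$ over the $tn$ labeled points. The unlabeled data have the same law under $P$ and $P'$, so $\mathbb E_P[W\Lambda]=\mathbb E_{P'}W\le1$. Jensen's inequality gives $\mathbb E_P\log W\le tn\,\mathrm{KL}(P\|P')$. ∎

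### B.4 Proofs for Section 5

Both proofs use a random distribution $P$, with parameters $\rho\in(0,1]$, $p\in(0,1)$ and integers $U\ge d\ge2$.

**The distribution.** Give each identity $u\in[U]$ an independent label $y_u\sim\mathrm{Ber}(p)$. Independently for each $d$-element set $T\subseteq[U]$, draw bits $(\xi_{u,T})_{u\in T}$ uniformly subject to

$$
\sum_{u\in T}\xi_{u,T}\equiv\sum_{u\in T}y_u\pmod2 . \tag{9}
$$

Set $x_u=(u,(\xi_{u,T})_{T\ni u})$. With probability $\rho$, a draw from $P$ is *active* and equals $(x_u,y_u)$ for a uniform $u$. Otherwise it equals $(x_\varnothing,0)$, where $x_\varnothing$ is one further covariate value. The space of possible covariates is finite.

Among $M$ draws, an identity repeats with probability at most $M^2/U$. Condition on the active identities, and suppose they are distinct. Any proper subset of the bits attached to a set $T$ is uniform and independent of the labels. Averaging over $P$, we obtain two facts.

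- **(F1)** With fewer than $d$ active points, their labels are i.i.d. $\mathrm{Ber}(p)$ and independent of all the observed covariates.
- **(F2)** With exactly $d$ active points, the covariates depend on the labels only through their parity. The number $s$ of positives is $\mathrm{Bin}(d,p)$. Given $s$ and the covariates, the positives are placed uniformly among the active points.

**The learner $\mathcal A$.** It predicts zero at $x_\varnothing$. At an active covariate, it checks whether the active training and test identities are distinct and number at least $d$. If so, it forms $T$ from the test identity and the $d-1$ smallest training identities, and solves (9) for the test label. Otherwise it predicts $p$.

**Averaging over labelings.** Let $\mathcal B$ be any learner. Fix the covariates of its training and test points, exactly $d$ of them active, and give the inactive points label zero. Let $\bar h(j)$ be the average leave-one-out prediction at an active point. The average is over that point and over all labelings of the other active points with $j$ positives.

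Averaged over labelings with $s$ positives, the sum of the active leave-one-out predictions is

$$
s\,\bar h(s-1)+(d-s)\,\bar h(s), \tag{10}
$$

where terms with coefficient zero are omitted. By Jensen's inequality, their mean squared error, averaged in the same way, is at least

$$
\frac sd\big(1-\bar h(s-1)\big)^2+\frac{d-s}d\,\bar h(s)^2 . \tag{11}
$$

By exchangeability and (F2), the expectation of (11) bounds from below the expected loss at an active test point, given that there are exactly $d$ active points and that they are distinct.

**Proof of Theorem 5.1.** Take $\rho=1$, $p=1/2$ and $d=m+1$. For every realization of $P$, we have $R_P(\mathcal A)\le d^2/U$.

If $\mathcal B$ satisfies Theorem 3.1(a), then (10) does not depend on the covariates. Solving successively at $s=0,1,\dots,m$ shows that $\bar h$ does not depend on them either. The expectation of (11) is then $\mathbb E(Y-\bar h(j))^2$, where $Y\sim\mathrm{Ber}(1/2)$ is independent of $j\sim\mathrm{Bin}(m,1/2)$. This is at least $1/4$.

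Thus the average of $R_P(\mathcal B)$ over $P$ is at least $\frac14(1-d^2/U)$, and some realization of $P$ has risk at least this large. Taking $U\ge\max\{d,\,d^2/\varepsilon\}$ completes the proof. ∎

**Proof of Theorem 5.2.** Take $\rho=4\theta$, $p=1/4$ and $d=\lfloor m\rho\rfloor$. Let $B_j$ denote a $\mathrm{Bin}(j,\rho)$ variable, and let $\bar R$ denote risk averaged over $P$. Terms written $o_U(1)$ vanish as $U\to\infty$ with $m$ fixed, uniformly in $\mathcal B$. By (F1),

$$
\bar R(\mathcal A)=\tfrac3{16}\,\rho\,\mathbb P(B_m\le d-2)+o_U(1).
$$

Now let $\mathcal B$ be balanced and probabilistic, of order $m+k$. Its predictions at inactive points are nonnegative, so (10) is at most $s$. Since $\bar h\ge0$, it follows that $\bar h(s)\le s/(d-s)$ for $s<d$. The expectation of (11) is therefore at least

$$
\kappa_d=\mathbb E\Big[\frac sd\Big(1-\frac{s-1}{d-s+1}\Big)_+^2\Big],\qquad s\sim\mathrm{Bin}(d,1/4).
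$$

As $d\to\infty$, bounded convergence gives $\kappa_d\to\frac14\big(\frac23\big)^2=\frac19$.

With fewer than $d$ active points, all distinct, (F1) forces an expected loss of at least $3/16$ at an active test point. Hence

$$
\bar R(\mathcal B)\ge\rho\Big(\tfrac3{16}\mathbb P(B_{m+k}\le d-2)+\kappa_d\,\mathbb P(B_{m+k}=d-1)\Big)-o_U(1).
$$

Using $\mathbb P(B_j\le d-2)-\mathbb P(B_{j+1}\le d-2)=\rho\,\mathbb P(B_j=d-2)$, we obtain

$$
\bar R(\mathcal B)-\bar R(\mathcal A)\ge\rho\Big(\kappa_d\,\mathbb P(B_{m+k}=d-1)-\frac{3\rho}{16}\sum_{j=m}^{m+k-1}\mathbb P(B_j=d-2)\Big)-o_U(1).
$$

By the de Moivre–Laplace theorem, each point probability here is asymptotic to $(2\pi m\rho(1-\rho))^{-1/2}$ as $m\to\infty$. Since $k\rho\le1/3$, the main term is at least

$$
\Big(\frac19-\frac1{16}-o(1)\Big)\sqrt{\frac{2\theta}{\pi m}} .
$$

Because $\frac7{144}\sqrt{2/\pi}>0.038$, this strictly exceeds $\frac1{30}\sqrt{\theta/m}$ for all large $m$.

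Fix such an $m$. As $U\to\infty$, the mean $\theta(P)=\rho U^{-1}\sum_uy_u$ tends to $\theta$ in probability. Risk differences are bounded by one, so discarding the realizations with $|\theta(P)-\theta|\ge\varepsilon$ changes the average by $o_U(1)$. For large $U$, chosen independently of $\mathcal B$, one of the remaining realizations satisfies the claimed inequality. ∎
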